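# State forecast sets are optimal for networks with uncertain delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized control methods let each agent replace its neighbors by sets that bound their signals. Such designs are scalable and safe, but they are generally regarded as conservative approximations of centralized control. This paper identifies a control problem that they solve exactly. We prove that the optimal worst-case cost of a set-based design is the limit, as $\tau$ grows, of the optimal centralized cost under uncertain link delays of at most $\tau$ stages. The centralized controller may be nonlinear, have memory and observe the delays, while the local controllers are memoryless. The result holds for nonlinear dynamics, even if the links only reorder their samples. For linear networks with convex constraints, we also determine the rate. Suppose that the coupling signals have dimension at most $m$, with $m\ge2$, and that a centralized controller withstands delays up to $\tau$ with a relative margin of order $\tau^{-2/(m+1)}$. Then a set-based design of no greater cost exists, and this exponent is optimal. For scalar signals the order is $1/\tau$, up to a logarithm. The constants depend on $m$ alone.

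## 1. Introduction

Power grids, building districts and supply chains consist of many constrained systems whose operators cannot, or will not, share their models. A common remedy is for each system to promise that its signals will stay in a set, which its neighbors then treat as a disturbance set. Darivianakis, Georghiou and Lygeros [1] call these *state forecast sets* and optimize them together with the local policies. The same principle underlies decentralized set invariance [3, 6], tube-based distributed predictive control [4, 5] and assume–guarantee contracts [7, 8].

The theory of these methods runs almost entirely in one direction: compatible sets imply a safe network. Accordingly, [1] proves that its formulation is a conservative approximation of the centralized problem and studies the gap by simulation. The later version [2] shows that it matches the partially nested design on acyclic networks of depth one. Invariance of a *given* product set can be checked agent by agent [9], but this does not say when such a set must exist. The bounds on the cost of locality in [10, 11] concern unconstrained quadratic problems with a growing communication radius. What is missing is a converse theorem, comparable to the necessity of the scaled small-gain condition under time-varying uncertainty [12].

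The closest results come from asynchronous computation. Chazan and Miranker [13] characterized the linear iterations with scalar components that converge under all delays. Bertsekas [14] gave a sufficient condition based on product sets, and converses appear in [15, 16]. For linear delay difference equations, invariant sets in the original state space are related to stability of time-varying equations in [17]. All of these works analyze a given autonomous iteration. They cannot be applied to the closed loop considered here, because a centralized controller has memory and reads every state without delay.

In this paper, we prove a converse theorem for the stationary form of the design problem of [1]. Under uncertain delays, the advantage of the best centralized controller over the best forecast sets vanishes as the delay bound grows. This holds for every network with continuous dynamics and compact constraints. For linear networks, we find the delay at which the advantage falls below a given safety margin. That delay is independent of the number of agents, the graph, the state dimensions and the system matrices. A matching example shows that its order is optimal, except possibly for a logarithm when the signals are scalar.

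The proofs borrow the backward recursion of [18], the hoarding of old messages from impossibility proofs for reordering channels [19], and the greedy argument for submodular functions [20]. The main new step is an adversary that enlarges the range of all agents' signals simultaneously, guided by prices that certify the infeasibility of the set-based problem.

Section 2 states the centralized and local design problems. Sections 3 and 4 contain the main results, Section 5 works out two examples, and Section 6 concludes. All proofs are collected in the Appendix.

**Notation:** Sums and differences of sets are taken pointwise. The support function of a compact set $Y$ is $h_Y(\theta)=\max_{y\in Y}\theta^\top y$. We write $[v_j]_{j\in\mathcal N}$ for a concatenation of vectors and $Z_{\mathcal N}=\prod_{j\in\mathcal N}Z_j$ for a product of sets. Optimal values are infima, and equal $+\infty$ for infeasible problems.

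## 2. Problem formulation

We consider agents $i\in\mathcal M=\{1,\dots,M\}$. The set $\mathcal N_i\subseteq\mathcal M$ contains the neighbors whose outputs enter the dynamics of agent $i$. The graph is arbitrary.

### 2.1 Dynamics, constraints and objective function

For $t\ge1$, agent $i$ evolves according to
$$
x_{i,t+1}=f_i(x_{i,t},\zeta_{i,t},u_{i,t},\xi_{i,t}),\qquad y_{i,t}=g_i(x_{i,t})\in\mathbb R^{m_i},\qquad \zeta_{i,t}=[y_{j,\,t-d_{ij,t}}]_{j\in\mathcal N_i}. \tag{1}
$$
Here $x_{i,t}$ is the state, $u_{i,t}$ is the input, and $d_{ij,t}\in\{0,\dots,\tau\}$ is the delay on the link from $j$ to $i$. The maps $f_i,g_i$ are continuous, and the disturbance $\xi_{i,t}$ lies in a nonempty compact set $\Xi_i$.

At each stage we require $(x_{i,t},u_{i,t})\in\mathcal O_i$, where $\mathcal O_i$ is nonempty and compact. Let $P_i$ be the projection of $\mathcal O_i$ on the state space, and let $Q_i=g_i(P_i)$.

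Each agent has a continuous cost $\ell_i(x_i,u_i)\ge0$. As in [1], the objective is the sum of the agents' worst-case costs. A cost summed over a moving window of stages fits this form once the window is stored in the state, which does not change $m_i$.

We call the network *linear* if all $\mathcal O_i$ and $\ell_i$ are convex and
$$
f_i(x,\zeta,u,\xi)=A_ix+B_i\zeta+D_iu+E_i\xi,\qquad g_i(x)=C_ix .
$$

### 2.2 Policies with centralized information exchange

A centralized policy chooses all inputs at time $t$ as arbitrary functions of all disturbances before $t$ and all delays up to and including $t$. It therefore knows every current and past state. Since we study sustained operation, the designer also chooses the initial states and the past outputs $y_{i,s}\in Q_i$, $s\le0$. The design problem is
$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i\in\mathcal M}\ \sup_{t,\,\xi,\,d}\ \ell_i(x_{i,t},u_{i,t})\\[2mm]
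\text{subject to}&(1)\text{ and }(x_{i,t},u_{i,t})\in\mathcal O_i\text{ for all }i,\ t\text{ and all sequences }\xi,\ d.
\end{array}\tag{C$_\tau$}
$$
Its value is $V_{\rm C}(\tau)$. The policy may be redesigned for each $\tau$.

General delays allow a link to deliver the same sample many times, which is unnatural when material is transported. We call a delay sequence a *reordering* if $t\mapsto t-d_{ij,t}$ is injective on every link. Problem $(\mathrm R_\tau)$ is Problem $(\mathrm C_\tau)$ with the delays restricted to reorderings, and its value is $V_{\rm R}(\tau)$.

### 2.3 Policies with local information exchange

In the local design, agent $j$ selects a nonempty compact set $X_j$ of states and announces the forecast set $g_j(X_j)$. Agent $i$ uses a memoryless policy $\psi_i$ that depends on its own state and on the signals it receives:
$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i\in\mathcal M}\ \sup_{x,\,\zeta}\ \ell_i\big(x,\psi_i(x,\zeta)\big)\\[2mm]
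\text{subject to}&\big(x,\psi_i(x,\zeta)\big)\in\mathcal O_i,\qquad f_i\big(x,\zeta,\psi_i(x,\zeta),\xi\big)\in X_i\\[1mm]
&\text{for all }i,\ x\in X_i,\ \zeta\in\prod_{j\in\mathcal N_i}g_j(X_j),\ \xi\in\Xi_i .
\end{array}\tag{L}
$$
Its value is $V_{\rm L}$. This is the stationary counterpart of the finite-horizon problem of [1], with one forecast set serving every stage. No delay appears in it, and the agents interact only through the sets. The familiar direction of the comparison is the following.

**Proposition 1.** *Problem (L) is a conservative approximation of the centralized problems in the following sense: $V_{\rm R}(\tau)\le V_{\rm C}(\tau)\le V_{\rm L}$ for every $\tau$. In a linear network, the sets $X_i$ can be taken convex without loss.*

## 3. Necessity of state forecast sets

Without delays, the last inequality can be very loose. Example 1 below has $V_{\rm C}(0)=0$ and $V_{\rm L}=2$. Our first theorem shows that the whole gap comes from knowledge of the timing of the links.

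**Theorem 1.** *Problem (L) is equivalent to centralized control under uncertain delays in the following sense:*
$$
\lim_{\tau\to\infty}V_{\rm R}(\tau)=\lim_{\tau\to\infty}V_{\rm C}(\tau)=V_{\rm L}.
$$
*If Problem (L) is infeasible, then Problems $(\mathrm R_\tau)$ and $(\mathrm C_\tau)$ are infeasible for some finite $\tau$.*

A delayed neighbor is not simply an exogenous disturbance. A link can deliver only values that the controller has allowed the neighbor to produce, and under a reordering it can deliver each sample only once. The controller also knows which samples are in transit. Theorem 1 says that none of this can be exploited in the limit.

For stabilization, the theorem shows that a max-separable control Lyapunov function is necessary.

**Corollary 1.** *Consider linear dynamics with $E_i=I$ and with $\Xi_i$ the Euclidean unit ball. The following are equivalent.*

1. *There is $\beta$ such that Problem $(\mathrm C_\tau)$, with constraints $\|x_i\|_2\le\beta$ and $\|u_i\|_2\le\beta$, is feasible for every $\tau$.*
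2. *There are norms $|\cdot|_i$, a number $\rho<1$, and maps $\psi_i$ that are bounded on bounded sets, such that for all $i$, $x$ and $\zeta=[C_jz_j]_{j\in\mathcal N_i}$,*
$$
|A_ix+B_i\zeta+D_i\psi_i(x,\zeta)|_i\le\rho\,\max\Big\{|x|_i,\ \max_{j\in\mathcal N_i}|z_j|_j\Big\}.
$$

For scalar agents without inputs, the second statement asks for a contraction in a weighted maximum norm, which is the criterion of [13].

## 4. Linear networks with bounded delays

The delay produced by the proof of Theorem 1 comes from a compactness argument and grows with the network. For linear networks there is a uniform bound.

Let $S_i=P_i-P_i$, which measures the range of admissible states of agent $i$. Problem $(\mathrm C_{\tau,\varepsilon})$ is Problem $(\mathrm C_\tau)$ with an additional disturbance $w_{i,t}\in\varepsilon S_i$ added to each state update. Its value is $V_{\rm C}(\tau,\varepsilon)$. The number $\varepsilon$ is a relative safety margin that does not depend on the coordinates. If $\Xi_i$ is convex and $S_i\subseteq\kappa E_i\Xi_i$, the margin is covered by enlarging $\Xi_i$ by the factor $1+\kappa\varepsilon$.

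**Theorem 2.** *For each $m\ge1$ there is a constant $c_m$ with the following property. Consider any linear network with $m_i\le m$ for all $i$. Let $\varepsilon\in(0,1]$ and*
$$
\tau\ \ge\ \tau_m(\varepsilon):=\begin{cases}c_m\,\varepsilon^{-(m+1)/2},&m\ge2,\\ c_1\,\varepsilon^{-1}\log(2/\varepsilon),&m=1.\end{cases}
$$
*For every feasible policy of Problem $(\mathrm C_{\tau,\varepsilon})$, there is a feasible solution of Problem (L) in which no agent has a larger worst-case cost. In particular,*
$$
V_{\rm C}(\tau)\le V_{\rm L}\le V_{\rm C}(\tau,\varepsilon).
$$

The theorem assumes no stability, controllability or weak coupling. Its exponent involves only the dimension of the transmitted signal. A detailed building model that affects its neighbors through a single temperature has $m=1$.

The margin can be converted into a bound on the cost gap. Let $V_{\rm L}(\varepsilon_0)$ be the value of Problem (L) with the additional disturbances $w_i\in\varepsilon_0S_i$.

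**Corollary 2.** *In the setting of Theorem 2, if $\varepsilon\le\varepsilon_0$ and $V_{\rm L}(\varepsilon_0)<\infty$, then*
$$
0\le V_{\rm L}-V_{\rm C}(\tau)\le\frac{\varepsilon}{\varepsilon_0}\,V_{\rm L}(\varepsilon_0).
$$

Thus the values of two set-based problems give a lower bound on the cost of every centralized controller. The next theorem shows that the exponent in Theorem 2 is the correct one.

**Theorem 3.** *For each $m\ge1$ there is $c_m'>0$ with the following property. For every $\tau\ge1$ there is a linear network, with polyhedral constraints and $m_i\le m$, for which Problem (L) is infeasible while Problem $(\mathrm C_{\tau,\varepsilon})$ is feasible with $\varepsilon=c_m'\tau^{-2/(m+1)}$.*

## 5. Examples

### 5.1 Example 1: Two routes from one source

Consider four scalar agents without inputs, with $y_i=x_i$ and constraints $|x_i|\le2$. For $\lambda\in(0,1)$ and $|\xi|\le1$, let
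$$
x_1^+=(1-\lambda)x_1+\lambda\xi,\qquad x_2^+=\zeta_{21},\qquad x_3^+=\zeta_{31},\qquad x_4^+=\zeta_{42}-\zeta_{43}.
$$
Here $\zeta_{ij}$ is the signal that $i$ receives from $j$. The only cost is $|x_4|$.

The sets $X_1,X_2,X_3$ must contain $\pm1$, so $V_{\rm L}=2$. In the centralized problem, $x_4$ is the difference of two samples of $x_1$ taken at most $2\tau$ stages apart. The worst case is a long run of $\xi=-1$ followed by $2\tau$ stages of $\xi=1$. Hence
$$
V_{\rm C}(\tau)=2\big(1-(1-\lambda)^{2\tau}\big),
$$
which rises from $0$ to $V_{\rm L}$. Letting $\lambda\to0$ shows that no uniform rate is possible without a margin.

### 5.2 Example 2: A network that attains the rate

Let $\lambda\in(0,1/2]$. Let $p_1,\dots,p_N\in\mathbb R^m$, with $N\ge2$, be unit vectors such that $p_k^\top p_l\le1-2\lambda$ for $k\ne l$. All costs are zero, and there are three kinds of agents.

The *source* has state $(a,s,y)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^m$, output $y$, and a disturbance $\xi$ in the unit simplex of $\mathbb R^N$. Its dynamics are
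$$
a^+=\xi,\qquad s^+=(1-\lambda)s+\lambda\xi,\qquad y^+=u .
$$
Its constraints are $\|a\|_1,\|s\|_1,\|y\|_\infty,\|u\|_\infty\le2$ and
$$
p_k^\top u\ \ge\ r_k:=3a_k-2+\lambda(s_k-1),\qquad k=1,\dots,N. \tag{2}
$$

*Relay* $k$ receives the output of the source as $\zeta$. It follows $q_k^+=p_k^\top\zeta$, subject to $|q_k|\le2$.

The *collector* receives the states of the $N$ relays and takes their mean as its next state. That state must lie in $[-2,\,1-\lambda/16]$.

The source can be driven to its extreme in any of the $N$ directions, but each direction takes about $1/\lambda$ stages. The collector fails only when it receives many of these extremes together, which requires delays of order $N/\lambda$. The Appendix makes this precise and deduces Theorem 3.

## 6. Conclusions

Stationary state forecast sets solve the problem of robust constrained control under arbitrary link delays exactly. In linear networks, the safety margin that separates them from centralized control decays at a rate determined only by the dimension of the coupling signals.

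These results concern sustained operation and delays that may change at every stage. They do not cover transients from a prescribed initial state or slowly varying delays. We also leave open whether the logarithm for $m=1$ is needed.

## Appendix A. Proofs of Propositions and Theorems

For $\gamma\in\mathbb R^M$, let $\mathcal O_i^\gamma=\{(x,u)\in\mathcal O_i:\ell_i(x,u)\le\gamma_i\}$. A *$\gamma$-solution* is a feasible solution of Problem (L) with $\mathcal O_i^\gamma$ in place of $\mathcal O_i$. The sets $P_i,Q_i,S_i$ always refer to the original constraints.

We describe delays and disturbances as the moves of an adversary who watches the closed loop. Against a fixed policy, this is just a way of constructing one admissible sequence.

### Proof of Proposition 1

Reorderings are particular delay sequences, so $V_{\rm R}(\tau)\le V_{\rm C}(\tau)$.

Given a solution of Problem (L), start at some $x_{i,1}\in X_i$ with all past outputs equal to $g_i(x_{i,1})$, and apply $\psi_i$. By induction, all states stay in $X_i$ and all signals received from $j$ lie in $g_j(X_j)$. Hence $V_{\rm C}(\tau)\le V_{\rm L}$.

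In a linear network, each point of $\operatorname{conv}X_i\times\prod_jC_j\operatorname{conv}X_j$ is a convex combination of points of $X_i\times\prod_jC_jX_j$. Applying the same combination of inputs makes the sets $\operatorname{conv}X_i$ feasible at no greater cost. ∎

### Preliminaries for the proof of Theorem 1

Partition each $Q_i$ into finitely many nonempty *cells*. A *selection* $\mathcal C$ assigns to each agent a nonempty family $\mathcal C_i$ of its cells. Given $\gamma$ and a selection, put
$$
K_i^0=\{x\in P_i:\ g_i(x)\in\textstyle\bigcup\mathcal C_i\}.
$$
Let $K_i^{l+1}$ consist of the $x\in K_i^0$ with the following property. For every choice of cells $c_j\in\mathcal C_j$, $j\in\mathcal N_i$, there are $\zeta\in\prod_jc_j$ and $u$ such that $(x,u)\in\mathcal O_i^\gamma$ and $f_i(x,\zeta,u,\Xi_i)\subseteq K_i^l$. By induction, these sets decrease in $l$.

**Lemma 1.** *If no $\gamma$-solution exists, then there are partitions and an integer $\nu$ such that every selection has $K_i^\nu=\emptyset$ for some $i$.*

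*Proof.* Suppose not. For each $k$, take partitions whose cells have diameter at most $1/k$, and a selection $\mathcal C^k$ whose sets $K_i^{k,l}$ satisfy $K_i^{k,k}\neq\emptyset$ for all $i$. Restrict $k$ to a subsequence along which the closure of $\bigcup\mathcal C_i^k$ converges in the Hausdorff metric to a set $Y_i$, for every $i$. Define
$$
X_i=\bigcap_{l\ge1}\ \operatorname{cl}\bigcup_{k\ge l}K_i^{k,l}.
$$
This is a decreasing intersection of nonempty compact sets, so it is nonempty and compact.

Let $x\in X_i$. There are $k_l\ge l$ and $x_l\in K_i^{k_l,l}$ with $x_l\to x$. In particular, $g_i(x)\in Y_i$.

Given $\zeta\in Y_{\mathcal N_i}$, choose cells in $\mathcal C_j^{k_l}$ whose distance to $\zeta_j$ tends to zero. The definition of $K_i^{k_l,l}$ provides $\zeta_l\to\zeta$ and $u_l$ with
$$
(x_l,u_l)\in\mathcal O_i^\gamma,\qquad f_i(x_l,\zeta_l,u_l,\Xi_i)\subseteq K_i^{k_l,l-1}.
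$$
Let $u$ be a limit point of $(u_l)$. Then $(x,u)\in\mathcal O_i^\gamma$, and continuity gives $f_i(x,\zeta,u,\xi)\in X_i$ for every $\xi\in\Xi_i$. Since $g_j(X_j)\subseteq Y_j$ for all $j$, we have constructed a $\gamma$-solution, a contradiction. ∎

### Proof of Theorem 1

We first prove the following claim. *If no $\gamma$-solution exists, then for all large $\tau$ no centralized policy maintains the constraints $\mathcal O_i^\gamma$ under all reorderings.*

Take the partitions and $\nu$ from Lemma 1, and let $p$ be the total number of cells. Put
$$
b=1+(\nu+1)p,\qquad n_k=b^{\,p-k}.
$$
Let $\tau\ge(p+1)n_0$, and suppose that some policy maintains the constraints.

The adversary proceeds in rounds. After $k$ rounds, it holds a selection $\mathcal C$ with $M+k$ cells in total and with the following *stock*. For every link leaving an agent $j$ and every $c\in\mathcal C_j$, at least $n_k$ past samples of $y_j$ lie in $c$ and have not been delivered on that link. For $k=0$, such a selection is obtained by applying the pigeonhole principle to the last $pn_0$ samples of each initial history.

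In round $k+1$, choose $i$ with $K_i^\nu=\emptyset$. At every stage of the round, every link delivers a sample from its stock.

Suppose that the state of agent $i$ lies in $K_i^0\setminus K_i^{l+1}$. Then there are cells $c_j\in\mathcal C_j$ such that, whichever samples from these cells are delivered and whichever admissible input is applied, some disturbance moves the state out of $K_i^l$. Since $K_i^\nu$ is empty, the adversary can drive the state out of $K_i^0$ within $\nu$ steps from any starting point. The state remains in $P_i$, so the output then lies outside $\bigcup\mathcal C_i$.

The adversary does this in each of $pn_{k+1}$ consecutive blocks of $\nu+1$ stages. At least $n_{k+1}$ of the resulting samples fall into one cell outside $\mathcal C_i$. None of them has been delivered, since only samples from selected cells are used. Add this cell to $\mathcal C_i$. The round lasts
$$
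(\nu+1)pn_{k+1}=n_k-n_{k+1}
$$
stages, so every old stock retains at least $n_{k+1}$ samples. This completes the induction step.

After $p-M+1$ rounds the selection has more than $p$ cells, which is impossible. All rounds together last at most $n_0$ stages, so no delay exceeds $(p+1)n_0$. No sample is delivered twice on a link, and the sequence can be continued with zero delays. It is therefore an admissible reordering, and the claim follows.

Taking $\gamma$ so large that $\mathcal O_i^\gamma=\mathcal O_i$ for all $i$ proves the statement on infeasibility.

Finally, $V_{\rm R}(\tau)$ is nondecreasing. Suppose that its limit $V$ is smaller than $V_{\rm L}$. Choose feasible policies whose vectors of worst-case costs $\gamma^\tau\ge0$ have sums at most $V+1/\tau$, and pass to a convergent subsequence. Choose $\gamma$ strictly above the limit in each component, with $\sum_i\gamma_i<V_{\rm L}$. There is no $\gamma$-solution, yet the constraints $\mathcal O_i^\gamma$ can be maintained for arbitrarily large $\tau$. This contradicts the claim. Proposition 1 now gives both limits. ∎

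### Proof of Corollary 1

Assume the first statement. Theorem 1 and Proposition 1 give a solution of Problem (L) with convex sets.

The sets $(X_i-X_i)/2$ are feasible too. To see this, apply $(\psi_i(x,\zeta)-\psi_i(x',\zeta'))/2$ at the point $((x-x')/2,(\zeta-\zeta')/2)$, and use the disturbances $\xi$ and $-\xi$ in the two terms. We may therefore assume that $X_i$ is symmetric. It contains a translate of $\Xi_i$, so it is the unit ball of a norm $|\cdot|_i$.

For $(x,\zeta)\in X_i\times\prod_jC_jX_j$, the point $z=A_ix+B_i\zeta+D_i\psi_i(x,\zeta)$ satisfies $z+\Xi_i\subseteq X_i$. Hence $\|z\|_2\le\beta$, so $z/\beta\in\Xi_i$ and $(1+1/\beta)z\in X_i$. Thus $|z|_i\le\rho:=\beta/(1+\beta)$. Extending $\psi_i$ positively homogeneously from the relative boundary of $X_i\times\prod_jC_jX_j$ gives the second statement.

Conversely, let $X_i$ be the $|\cdot|_i$-ball of radius $R$, where $(1-\rho)R\ge\max_j\max_{\xi\in\Xi_j}|\xi|_j$. These sets solve Problem (L) for large $\beta$, and Proposition 1 applies. ∎

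### Preliminaries for the proof of Theorem 2

The network is now linear. Fix $\gamma$ and $\varepsilon$, and put $\alpha=\varepsilon/2$ and $\nu=\lceil2/\varepsilon\rceil$. Throughout, $Z=(Z_j)_{j\in\mathcal M}$ denotes a tuple of nonempty compact convex sets $Z_j\subseteq Q_j$.

For agent $i$, we write $X\xrightarrow{Z,\,\eta}X'$ if for all $x\in X$ and $\zeta\in Z_{\mathcal N_i}$ there is $u$ with
$$
(x,u)\in\mathcal O_i^\gamma,\qquad A_ix+B_i\zeta+D_iu+E_i\Xi_i+\eta S_i\subseteq X' .
$$
We use the cancellation law: if $U+W\subseteq U'+W$, where $U'$ is compact and convex and $W$ is nonempty and compact, then $U\subseteq U'$. It follows by comparing support functions.

**Lemma 2.**

*(a) For fixed $\eta$, the relation $X\xrightarrow{Z,\,\eta}X'$ is preserved by pointwise convex combinations of triples $(X,Z,X')$.*

*(b) If $X\xrightarrow{Z,\,\varepsilon}X'+\alpha S_i$ and $X'$ is compact and convex, then $X\xrightarrow{Z,\,\alpha}X'$.*

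*Proof.* For (a), decompose $x$ and $\zeta$, and combine the corresponding inputs with the same weights. For (b), write $\varepsilon S_i=\alpha S_i+\alpha S_i$ and cancel one term. ∎

Define
$$
\Theta_i=\{\theta\in\operatorname{span}(C_iS_i):\ h_{C_iS_i}(\theta)\le1\}.
$$
This set is nonempty and compact, because $C_iS_i=Q_i-Q_i$ is convex and symmetric. For a nonnegative measure $\mu_i$ on $\Theta_i$ of mass $\sigma_i$, define the *price* of a nonempty compact set $Y$ by
$$
\Phi_i(Y)=\int h_Y\,d\mu_i .
$$
The price is monotone under inclusion. For $\delta\ge0$ and $Y\subseteq Q_i$, it satisfies
$$
\Phi_i(Y+\delta C_iS_i)\le\Phi_i(Y)+\delta\sigma_i,\qquad \Phi_i(Q_i)\le\Phi_i(Y)+\sigma_i. \tag{A.1}
$$
The least price that agent $i$ can guarantee against $Z$ is
$$
v_i(Z)=\inf\big\{\Phi_i(C_iX):\ X\text{ nonempty, compact and convex},\ X\xrightarrow{Z,\,\alpha}X\big\}.
$$

**Lemma 3.** *If no $\gamma$-solution exists, then there are measures $\mu_i$ with $\sum_i\sigma_i=1$ such that, for every $Z$,*
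$$
\sum_iv_i(Z)\ \ge\ \sum_i\Phi_i(Z_i)+\alpha. \tag{A.2}
$$

*Proof.* Let $\mathcal D$ be the family of tuples $(Z_i,X_i)_{i\in\mathcal M}$ of nonempty compact convex sets with $Z_i\subseteq Q_i$ and $X_i\xrightarrow{Z,\,\alpha}X_i$ for all $i$. If $\mathcal D$ is empty, the left side of (A.2) is always $+\infty$ and any measures will do. Otherwise, we claim that every member of $\mathcal D$ satisfies
$$
\max_i\ \max_{\theta\in\Theta_i}\ \big(h_{C_iX_i}(\theta)-h_{Z_i}(\theta)\big)>\alpha. \tag{A.3}
$$

Suppose that (A.3) fails. The sets $C_iX_i$ and $Z_i$ lie in $Q_i$, and hence in one translate of $\operatorname{span}(C_iS_i)$. It follows that $C_iX_i\subseteq Z_i+\alpha C_iS_i$ for all $i$. Let
$$
X_i^\circ=\{x:\ x+\alpha S_i\subseteq X_i\}\subseteq X_i .
$$
The relation $X_i\xrightarrow{Z,\,\alpha}X_i$ shows that this compact set is nonempty and that $X_i^\circ\xrightarrow{Z,\,0}X_i^\circ$. Moreover, $C_iX_i^\circ+\alpha C_iS_i\subseteq Z_i+\alpha C_iS_i$, so $C_iX_i^\circ\subseteq Z_i$ by cancellation. The sets $X_i^\circ$ thus form a $\gamma$-solution. This contradiction proves (A.3).

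Now consider $\sum_i\int(h_{C_iX_i}-h_{Z_i})\,d\mu_i$, where $(\mu_i)$ ranges over the probability measures on the disjoint union of the sets $\Theta_i$. This set of measures is convex and weak-* compact, and the expression is affine and continuous on it. The expression is also affine under convex combinations in $\mathcal D$, and $\mathcal D$ is closed under such combinations by Lemma 2(a).

Under these conditions, Fan's minimax theorem [22] allows the maximum over measures and the infimum over $\mathcal D$ to be exchanged. By (A.3), some choice of measures makes the expression at least $\alpha$ on all of $\mathcal D$. For fixed $Z$, taking the infimum separately over each $X_i$ gives (A.2). ∎

**Lemma 4.** *Suppose that a policy maintains the constraints $\mathcal O_i^\gamma$ in Problem $(\mathrm C_{\tau,\varepsilon})$. Suppose also that each $Z_j$ is the convex hull of finitely many samples of $y_j$ that can be delivered at each of the next $\nu$ stages. Let $Y\subseteq Q_i$ be nonempty, compact and convex, with $\Phi_i(Y)<v_i(Z)$.*

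*Then the adversary can force $y_i\in Q_i\setminus Y$ within $\nu$ steps. It needs only the disturbances of agent $i$ and the delays on the links entering $i$, and it succeeds whatever happens elsewhere in the network.*

*Proof.* Define the decreasing compact convex sets
$$
K^0=\{x\in P_i:\ C_ix\in Y\},\qquad K^{l+1}=\{x\in K^0:\ \{x\}\xrightarrow{Z,\,\varepsilon}K^l\}.
$$
Suppose that $K^\nu\ne\emptyset$, and put $X=(K^1+\dots+K^\nu)/\nu$. We have $K^0\subseteq K^\nu+S_i$ and $1/\nu\le\alpha$. Lemma 2(a) therefore gives
$$
X\xrightarrow{Z,\,\varepsilon}\frac{K^0+\dots+K^{\nu-1}}{\nu}\subseteq X+\alpha S_i .
$$
By Lemma 2(b), $X\xrightarrow{Z,\,\alpha}X$. Since $C_iX\subseteq Y$, we obtain $v_i(Z)\le\Phi_i(Y)$, a contradiction. Hence $K^\nu=\emptyset$.

Let $x\in K^0\setminus K^{l+1}$. The signals $\zeta$ for which some admissible input keeps all successors in $K^l$ form a convex set, and this set does not contain $Z_{\mathcal N_i}$. It must therefore omit some tuple of the generating samples. The adversary delivers that tuple. After the input is chosen, it selects disturbances that move the state out of $K^l$.

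Since $K^\nu$ is empty, the state lies outside $K^0$ after at most $\nu$ steps. It remains in $P_i$, so its output lies in $Q_i\setminus Y$. ∎

**Lemma 5.** *For each $m$ there is $b_m$ such that the following holds whenever $m_i\le m$ and $\delta\in(0,1]$. Every nonempty compact convex set $Y\subseteq Q_i$ contains $N(\delta)=\lceil b_m\delta^{-(m-1)/2}\rceil$ points $z_k$, not necessarily distinct, with*
$$
Y\subseteq\operatorname{conv}\{z_k\}+\delta C_iS_i .
$$

*Proof.* Bronshtein and Ivanov [21] proved that a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^k$ is within Hausdorff distance $\delta$ of a polytope with $O_k(\delta^{-(k-1)/2})$ vertices. For $k\le1$, two vertices suffice. Moving each vertex to its nearest point in the set at most doubles the error.

By John's theorem, $\operatorname{span}(C_iS_i)$ has a Euclidean norm whose unit ball $\mathbb B$ satisfies $\mathbb B\subseteq C_iS_i\subseteq\sqrt m\,\mathbb B$. Since $Y$ lies in a translate of $C_iS_i$, the result follows by scaling. ∎

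### Proof of Theorem 2

Take a feasible policy of Problem $(\mathrm C_{\tau,\varepsilon})$, and let $\gamma$ be its vector of worst-case costs. Suppose that no $\gamma$-solution exists, and take the measures from Lemma 3. Set
$$
s^*=\lceil\log_2(4/\varepsilon)\rceil,\qquad \Lambda=\nu\sum_{s=1}^{s^*}2N(2^{-s-1}).
$$
The sum is $O_m(\varepsilon^{-(m-1)/2})$ for $m\ge2$ and $O(\log(2/\varepsilon))$ for $m=1$. Since $\nu\le3/\varepsilon$, we can choose $c_m$ so that $\tau_m(\varepsilon)\ge2\Lambda$.

*Step 1: Epochs.* The adversary divides time into epochs of $\Lambda$ steps. In epoch $e\ge1$, it builds for every agent a set $Z_i^e$, the convex hull of some outputs produced during that epoch, endpoints included. To do so, it delivers the samples that generate $Z^{e-1}$, starting from $Z_i^0=\{y_{i,1}\}$. These samples are at most $2\Lambda$ stages old, so the delays are admissible.

We will show that the adversary can ensure
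$$
\Phi_i(Z_i^e)\ \ge\ v_i(Z^{e-1})-\varepsilon\sigma_i/4\qquad\text{for all }i. \tag{A.4}
$$
By Lemma 4, the constructions for different agents use different delays and disturbances. They can therefore run simultaneously.

*Step 2: One agent in one epoch.* Fix $i$ and write $v=v_i(Z^{e-1})$. We have $v\le\Phi_i(Q_i)$, since otherwise Lemma 4 with $Y=Q_i$ would force the output into the empty set. In particular, (A.4) is trivial when $\sigma_i=0$. Assume that $\sigma_i>0$.

Let $H$ be the convex hull of the outputs collected so far in the epoch. Initially it consists of the current output alone. By (A.1), the *deficit* $v-\Phi_i(H)$ is initially at most $\sigma_i$.

Suppose that the deficit exceeds $2^{-s}\sigma_i$, and put $\delta=2^{-s-1}$ and $N=N(\delta)$. Adding a point $z$ to $H$ raises its price by
$$
G(z)=\int\max\{\theta^\top z-h_H(\theta),\,0\}\,d\mu_i(\theta).
$$
The function $G$ is convex and continuous, and it vanishes on $H$. Hence
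$$
Y=\{z\in Q_i:\ G(z)\le\delta\sigma_i/N\}
$$
is nonempty, compact and convex.

Choose $z_1,\dots,z_N\in Y$ by Lemma 5. A maximum of nonnegative numbers is at most their sum, so (A.1) gives
$$
\Phi_i(Y)\ \le\ \Phi_i(H)+\sum_{k=1}^NG(z_k)+\delta\sigma_i\ \le\ \Phi_i(H)+2\delta\sigma_i\ <\ v .
$$
By Lemma 4, the adversary obtains an output in $Q_i\setminus Y$ within $\nu$ steps. Adding it to $H$ lowers the deficit by more than $\delta\sigma_i/N$.

At most $2N(2^{-s-1})$ such additions reduce the deficit from at most $2^{-s+1}\sigma_i$ to at most $2^{-s}\sigma_i$. Doing this for $s=1,\dots,s^*$ takes at most $\Lambda$ steps and leaves a deficit of at most $\varepsilon\sigma_i/4$. Taking the final $H$ as $Z_i^e$ proves (A.4).

*Step 3: Contradiction.* Summing (A.4) over the agents and using (A.2) gives
$$
\sum_i\Phi_i(Z_i^e)\ \ge\ \sum_i\Phi_i(Z_i^{e-1})+\varepsilon/4
$$
for every epoch. By (A.1), however, the total price can never exceed its initial value by more than $\sum_i\sigma_i=1$. This is a contradiction after $\lfloor4/\varepsilon\rfloor+1$ epochs.

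A $\gamma$-solution therefore exists. The remaining inequality is Proposition 1. ∎

### Proof of Corollary 2

Let $\lambda=\varepsilon/\varepsilon_0$. By Proposition 1, Problems $(\mathrm C_\tau)$ and $(\mathrm C_{\tau,\varepsilon_0})$ have feasible policies $\pi_0$ and $\pi_1$. Apply
$$
(1-\lambda)\,\pi_0(\xi,d)+\lambda\,\pi_1(\xi,w/\lambda,d),
$$
and combine the initial data with the same weights. For fixed delays the dynamics are linear, so the trajectory is the same combination of the two feasible trajectories. Convexity, Theorem 2 and Proposition 1 give
$$
V_{\rm L}\le V_{\rm C}(\tau,\varepsilon)\le(1-\lambda)V_{\rm C}(\tau)+\lambda V_{\rm C}(\tau,\varepsilon_0)\le V_{\rm C}(\tau)+\lambda V_{\rm L}(\varepsilon_0).\qquad∎
$$

### Proof of Theorem 3

We use Example 2. Take a maximal $2\sqrt\lambda$-separated subset of the unit sphere that contains an antipodal pair. Its inner products are at most $1-2\lambda$. By a volume comparison, it has $N\ge\max\{2,\kappa_m\lambda^{-(m-1)/2}\}$ points for some $\kappa_m>0$. Choose
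$$
\lambda=\min\big\{\tfrac12,\ (\kappa_m/48)^{2/(m+1)}\big\}\,\tau^{-2/(m+1)},\qquad \varepsilon=\frac{\lambda}{96\sqrt m}.
$$
Then $N\ge48\lambda\tau$.

*Problem (L) is infeasible.* Start anywhere in the set of the source, and apply the $k$-th vertex of the simplex as the disturbance forever. Then $r_k\to1$. By (2) and compactness, the forecast set of the source contains a point $y$ with $p_k^\top y\ge1$. Hence the set of every relay contains a value of at least $1$, and so does the set of the collector. This violates the collector's constraint.

*Problem $(\mathrm C_{\tau,\varepsilon})$ is feasible.* Put $\omega=4\sqrt m\,\varepsilon=\lambda/24$. The additional disturbance has size at most $\omega$. This holds in the $1$-norm for $a$ and $s$, in the $2$-norm for $y$, and in absolute value for the other agents.

Start $a$ and $s$ in the simplex, with all other states and all past outputs equal to zero. At all times,
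$$
\|a\|_1\le1+\omega,\qquad \|s\|_1\le1+\omega/\lambda\le5/4 .
$$
Consequently $r_k+r_l<0$ for $k\ne l$, and
$$
r_k\le1-\lambda+3\omega+\lambda|s_k|\le1+\lambda .
$$

At most one $r_k$ is positive. Apply $u=r_kp_k$ in that case, and $u=0$ otherwise. This satisfies (2), because $p_l^\top(r_kp_k)\ge-r_k\ge r_l$ for $l\ne k$. We also have $p_l^\top(r_kp_k)\le(1+\lambda)(1-2\lambda)\le1-\lambda$. Thus, for every $k$ and $t$,
$$
p_k^\top u_t\ \le\ 1-\lambda+3\omega+\lambda|s_{k,t}|. \tag{A.5}
$$
Since $\|u\|_2\le3/2$, every constraint other than the collector's upper bound holds.

Up to an error of $3\omega$, the collector's state is the mean of $N$ terms $p_k^\top u_{t_k}$. The times $t_k$ lie in a common window of at most $2\tau+1$ stages. Terms that come from the initial data are zero and are at most $1-\lambda$.

In one step, $|s_k|$ rises by at most $\lambda\xi_k+|w_k|$, where $w$ is the additional disturbance on $s$. Therefore, with the maximum taken over the window,
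$$
\sum_k\max_t|s_{k,t}|\ \le\ \tfrac54+2\tau(\lambda+\omega)\ \le\ \tfrac54+3\lambda\tau .
$$
Using (A.5), $N\ge2$ and $N\ge48\lambda\tau$, the collector's state is at most
$$
1-\lambda+6\omega+\frac\lambda N\Big(\frac54+3\lambda\tau\Big)\ \le\ 1-\frac{3\lambda}4+\frac{5\lambda}8+\frac\lambda{16}\ =\ 1-\frac\lambda{16}.\qquad∎
$$
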